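# On Efficient Online Learning of Hierarchies from Triplets: Near-Linear Mistake Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hierarchy on $n$ items is determined by its triplets, which record which two of any three items merge first. When triplets arrive in adversarial order, they can be predicted with $\Theta(n\log n)$ mistakes. The known learners attaining this bound range over exponentially many trees, and standard polynomial-time methods give only quadratic bounds. We give a deterministic polynomial-time learner that makes $O(n\log^2 n)$ mistakes on every hierarchy, whatever its depth or branching. The main step is a representation theorem: all triplets of a hierarchy are decided, with constant margin, by signed sums of four entries of one asymmetric matrix of factorization norm $O(\log n)$. If $k$ labels are adversarially corrupted and the hierarchy undergoes $s$ leaf relocations, a variant makes $O(n\log^2 n+k\log n+s\log^3 n)$ mistakes, against a lower bound of $\Omega(n\log n+k+s\log n)$. We also obtain efficient distribution-free learning under random and Massart noise from a number of examples nearly linear in $n$.

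## 1 Introduction

Hierarchical clustering describes a data set by a dendrogram or, equivalently, by the ultrametric $u$ of its merge heights [Carlsson and Mémoli, 2010]. Supervision for such a structure is often ordinal. An annotator sees three items and reports that $a$ and $b$ belong together relative to $c$. This is written $ab|c$, and it means $u(a,b)<u(a,c)$. Aho et al. [1981] showed that a dendrogram consistent with a given set of triplets can be found in polynomial time whenever one exists.

Avdiukhin et al. [2023] determined the statistical complexity of learning from triplets. The Natarajan dimension is $\Theta(n)$, so a consistent tree generalizes from nearly linearly many independent, noiseless examples. They also studied the online model of Littlestone [1988], where an adversary presents triples and the learner predicts each label before seeing it. The optimal mistake bound there is $\Theta(n\log n)$. Its proof goes through the Littlestone dimension and does not provide a polynomial-time learner.

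### 1.1 The Computational Gap

We ask whether **a polynomial-time learner can achieve a near-linear mistake bound on every hierarchy**. To our knowledge, no subquadratic bound has been published.

The usual approaches meet the following obstacles.

- The halving algorithm takes a majority vote over all consistent trees, and no efficient implementation is known.
- A triplet is a linear inequality in the $\binom n2$ merge heights, which can be taken to be integers at most $n$. Cutting-plane learning [Maass and Turán, 1994; Vaidya, 1996] therefore applies, but it pays for the dimension and gives $O(n^2\log n)$ mistakes.
- Margin-based metric learning needs a dissimilarity that separates all triplets by a sizeable fraction of its range. On a deep tree that fraction is at most $1/(n-2)$ (Theorem 3.3).

Noise adds a further difficulty. Under the Unique Games Conjecture, it is hard to find a tree that satisfies noticeably more than a third of a nearly consistent set of triplets [Chatziafratis and Makarychev, 2023].

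| Learner | Mistakes | Polynomial time | Reference |
|---|---|---|---|
| Halving, no noise | $\Theta(n\log n)$ | not known | Avdiukhin et al. [2023] |
| Weighted majority | $O(n\log n+k)$ | not known | Littlestone and Warmuth [1994] |
| Cutting planes, no noise | $O(n^2\log n)$ | yes | Maass and Turán [1994]; Vaidya [1996] |
| Matrix prediction, rankings only | $O(n\log^3 n+k)$ | yes | Hazan et al. [2012] |
| Algorithm 1, all hierarchies | $O(n\log^2 n+k\log n)$ | yes | Theorem 3.2 |

*Table 1: Mistake bounds stated in, or following directly from, the cited works. Here $k$ is the number of corrupted labels.*

### 1.2 Triplets and Matrix Prediction in Machine Learning

Triplet feedback is used in interactive clustering [Vikram and Dasgupta, 2016] and in contrastive learning [Alon et al., 2024]. Emamjomeh-Zadeh and Kempe [2018] efficiently recover a binary hierarchy from $O(n\log n)$ triplets, but their learner chooses its queries. Emamjomeh-Zadeh et al. [2020] study interactive learning of a changing target in a general framework.

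The closest algorithmic work is online matrix prediction. Hazan et al. [2012] learn rankings efficiently by decomposing triangular matrices. Herbster et al. [2016] bound mistakes in matrix completion by margin complexity. Log-determinant updates were used for online metric learning by Jain et al. [2008]. Christiano [2014] and Moridomi et al. [2018] showed that this regularizer is especially effective for sparse losses. Our update and its potential argument are a variant of theirs. What is new is the representation that makes these tools apply to hierarchies.

**Takeaway:** Efficient near-linear guarantees were known for relations on pairs, such as rankings and flat clusterings. We show that the three-way relation of an arbitrary hierarchy is a large-margin threshold of such pairwise relations.

### 1.3 Contributions

- **A pairwise representation.** Every hierarchy has a constant-margin representation of factorization norm $O(\log n)$ (Theorem 3.1).
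- **An efficient learner.** It makes $O(n\log^2 n+k\log n)$ mistakes, and the same bound holds for tuples of any size (Theorem 3.2).
- **Sharpness.** The mistake bound is within a factor $O(\log n)$ of optimal, and the norm of the representation is optimal up to a constant (Theorem 3.3).
- **Changing targets and random noise.** A leaf relocation costs $O(\log^3 n)$ mistakes (Theorem 4.1). Random noise of any rate below $1/2$ is tolerated with nearly linearly many examples (Theorem 4.2 and Corollary 4.3).

Our learners are improper: their predictions on different triples need not come from a single tree. We have not optimized constants. The proofs are in the appendices.

## 2 Notation, Model, and Preliminaries

Let $V=\{1,\dots,n\}$ with $n\ge3$, and put $L=\lceil\log_2 n\rceil\ge2$. An *ultrametric* is a metric $u$ on $V$ with $u(x,z)\le\max\{u(x,y),u(y,z)\}$. Its distinct closed balls, ordered by inclusion, form its *dendrogram*. This is a rooted tree with leaf set $V$ in which every internal node has at least two children, and every such tree arises in this way. We identify a node with its set of leaves, and write $x\vee y$ for the smallest node containing $x$ and $y$.

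For distinct $a,b,c$, the relation $ab|c$ means $u(a,b)<u(a,c)$, or equivalently $c\notin a\vee b$. Either exactly one of $ab|c$, $ac|b$, $bc|a$ holds, or the three items lie in three different children of one node.

A *question* is a triple $q=(a,b;c)$ of distinct items, where the order of $a$ and $b$ is immaterial. Its answer $y_u(q)$ is $+1$ if $ab|c$, and $-1$ otherwise. We consider two protocols.

- **Question protocol.** In each round the learner receives a question, predicts a sign, and then sees a label in $\{\pm1\}$.
- **Tuple protocol.** The learner receives a set $S\subseteq V$ with $|S|\ge3$, predicts a dendrogram on $S$, and then sees a label, which is a dendrogram on $S$. The label agrees with $u$ if it is the dendrogram of $u$ restricted to $S$. The case $|S|=3$ is triplet prediction.

A *mistake* is a round in which the prediction differs from the label. The adversary may be adaptive. For symmetric matrices we write $\langle A,B\rangle=\operatorname{tr}(AB)$.

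### 2.1 Three Elementary Facts

The first fact is the usual dyadic factorization of a linear order.

**Lemma 2.1 (Orders).** For every bijection $r:V\to\{0,\dots,n-1\}$ there are vectors $\alpha_x,\beta_x$ of squared norm $L$ such that $\langle\alpha_x,\beta_y\rangle=\operatorname{sgn}(r(y)-r(x))$ for all $x,y$.

The second concerns the log-determinant divergence. Let $P$ be positive definite and $X=P^{-1}$. To *cap* an index $i$ is to replace $P$ by $P+\frac14e_ie_i^\top$ if $X_{ii}>4$, and to do nothing otherwise.

**Lemma 2.2 (Potential).** Let $U$ be an $N\times N$ positive definite matrix with all $U_{ii}\le2$, and set
$$\Phi(P)=\operatorname{tr}(PU)-\ln\det(PU)-N .$$
Then $\Phi(P)\ge0$, and the following hold.

(i) Capping $i$ increases neither $\Phi$ nor any diagonal entry of $X$, and leaves $X_{ii}\le4$.

(ii) Let $A$ be symmetric with $\sum_{ij}|A_{ij}|\le4$, and suppose that $X_{ii}\le4$ for every nonzero row $i$ of $A$. If $|z|\le1/32$, then $P-zA$ is positive definite and
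$$\Phi(P-zA)-\Phi(P)\le-z\langle A,U-X\rangle+256z^2 .$$

The third lets us work with questions only.

**Lemma 2.3 (Tuples).** A deterministic polynomial-time learner for questions yields one for tuples with the following property. Each tuple mistake generates exactly one round of the question protocol, and no other rounds are generated. That round is a mistake of the question learner, and its label is read from the tuple's label.

## 3 Pairwise Margins and Near-Linear Mistake Bounds

Our first theorem uses the heavy-path decomposition of Sleator and Tarjan [1983]. At each internal node, call one largest child *heavy* and the other children *light*. For $x\ne y$, let $\ell(x,y)$ be the number of light nodes containing both $x$ and $y$, and put
$$
h(x,y)=\begin{cases}+1&\text{if $x$ lies in the heavy child of $x\vee y$,}\\-1&\text{if $y$ lies in the heavy child of $x\vee y$,}\\0&\text{otherwise.}\end{cases}
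$$
The symmetric function $\ell$ has small range, but it does not see the order of merges along a heavy path. The antisymmetric function $h$ supplies that order.

**Theorem 3.1 (Pairwise representation).** Let $u$ be any ultrametric on $V$. Set $W=2\ell+h$ and
$$F(a,b;c)=W(a,b)+W(b,a)-W(c,a)-W(c,b).$$
Then:

(i) $F(a,b;c)\ge2$ if $ab|c$, and $F(a,b;c)\le1$ otherwise.

(ii) $|F(a,b;c)|\le4L+2$.

(iii) There are vectors $\varphi_x,\psi_x$ of squared norm at most $3L$ such that $W(x,y)=\langle\varphi_x,\psi_y\rangle$ for all $x\ne y$.

**Remark.** *The coefficients of $F$ depend only on the question. The unknown tree, including its heavy paths, enters only through $W$. A learner can therefore search for a matrix of small norm without ever identifying the decomposition.*

To carry out this search, index $2n\times2n$ matrices by $V\cup V'$, where $V'=\{x':x\in V\}$ is a second copy of $V$. For $q=(a,b;c)$, let $A_q$ be the symmetric matrix with eight nonzero entries, each $\pm\frac12$, such that for all symmetric $X$
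$$\langle A_q,X\rangle=X_{ab'}+X_{ba'}-X_{ca'}-X_{cb'} .$$
Define the score
$$\sigma_X(q)=6L\langle A_q,X\rangle-3 .$$

**Algorithm 1.** Set $P=I$ and $\eta=1/(3072L)$. On receiving $q=(a,b;c)$, written with $a<b$:

1. Starting from $P$, cap $a,b,c,a',b'$ in turn. Call the result $\widetilde P$, and let $X=\widetilde P^{-1}$.
2. Predict $\hat y=+1$ if $\sigma_X(q)>0$, and $\hat y=-1$ otherwise.
3. Receive the label $y$. If $y\ne\hat y$, set $P\leftarrow\widetilde P-\eta yA_q$. Otherwise leave $P$ unchanged.

**Theorem 3.2 (Mistake bound).** Let $C_0=73728$. Consider any sequence of labelled questions and any ultrametric $u$. Let $M$ be the number of mistakes of Algorithm 1, and let $k$ be the number of those mistakes in which the label disagrees with $u$. Then:

(i) $M\le C_0\,nL^2+24Lk$.

(ii) A prediction takes $O(1)$ arithmetic operations and an update takes $O(n^2)$. All numbers are rationals of bit length polynomial in $n$ and $\log(M+1)$.

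(iii) A deterministic polynomial-time learner achieves the bound in (i) in the tuple protocol.

**Remark.** *The algorithm needs neither $k$ nor the number of rounds. With correct labels it makes $O(n\log^2 n)$ mistakes, which answers the question of Section 1.1.*

The next theorem shows how much room is left. A *caterpillar* is an ultrametric of the form $u(x,y)=\max\{f(x),f(y)\}$ for $x\neq y$, where $f\ge0$ is injective and vanishes at one item $o$. A *relocation* replaces an ultrametric by another that differs from it only in the distances to one item. Pruning a leaf and regrafting it anywhere in the dendrogram can be realized by one relocation.

**Theorem 3.3 (Sharpness).**

(i) With at most $k$ corrupted labels and $s$ relocations of the target, every deterministic learner for questions or triplets can be forced to make
$$\sum_{j=1}^{n-1}\lfloor\log_2j\rfloor+k+s\lfloor\log_2(n-1)\rfloor$$
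mistakes. A randomized learner can be forced to make half as many in expectation.

(ii) Suppose $D(a,c)\ge D(a,b)+1$ whenever $ab|c$ holds in a given caterpillar. Then the values of $D$ span an interval of length at least $n-2$.

(iii) Suppose $W(x,y)=\langle\varphi_x,\psi_y\rangle$ satisfies Theorem 3.1(i) for a caterpillar, and all the vectors have squared norm at most $\gamma$. Then $\gamma\ge(\ln n-1)/(4\pi)$.

**Remark.** *The $\Omega(n\log n)$ term in (i) is the known lower bound of Avdiukhin et al. [2023]. Part (iii) adapts the margin bound for half-intervals of Forster et al. [2003]. It shows that a better choice of $W$ alone cannot remove the extra logarithm from our analysis.*

## 4 Changing Hierarchies and Random Noise

One relocation can change the answers to $\Theta(n^2)$ questions, so Theorem 3.2 does not directly give a useful bound for a moving target. We limit the damage by giving an item a fresh name once it has taken part in $O(\log^2 n)$ mistakes.

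**Theorem 4.1 (Tracking).** In either protocol there is a deterministic polynomial-time learner with the following guarantee. Suppose the target undergoes $s$ relocations at unknown times, and $k$ labels disagree with the target of their round. Then the learner makes
$$O(n\log^2n+k\log n+s\log^3n)$$
mistakes. It needs to know neither $k$ nor $s$.

The term $k\log n$ is uninformative when a constant fraction of the labels is wrong. If the errors are random, we can combine Theorem 3.1 with the reweighted update for Massart halfspaces of Chandrasekaran et al. [2024]; see also Diakonikolas and Zarifis [2024].

**Theorem 4.2 (Random noise).** Fix an ultrametric $u$. Suppose that in round $t$ the label is $y_u(q_t)$, flipped with conditional probability $\rho_t\le\rho<1/2$, where $q_t$ and $\rho_t$ may depend on the past. There is a deterministic polynomial-time learner, given $\rho$ and the horizon $T$, such that:

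(i) Its expected number of mistakes is at most $\rho T+576L\sqrt{nT}$.

(ii) If $\rho_t=\rho$ for all $t$, then the expected number of rounds with $\hat y_t\ne y_u(q_t)$ is at most $576L\sqrt{nT}/(1-2\rho)$.

Online-to-batch conversion gives distribution-free guarantees.

**Corollary 4.3 (Learning from samples).** From $T$ independent examples, drawn from an arbitrary distribution, one can compute in polynomial time a predictor with the following expected error.

(i) For arbitrarily labelled tuples or questions, it is at most $24L\cdot\mathrm{OPT}+C_0nL^2/T$, where $\mathrm{OPT}$ is the error of the best hierarchy.

(ii) For questions with Massart noise of known rate at most $\rho$, it is at most $\rho+\varepsilon$ with $T=O(n\log^2n/\varepsilon^2)$.

(iii) For questions with random classification noise of known rate $\rho$, the error against the noiseless answers is at most $\varepsilon$ with $T=O\big(n\log^2n/((1-2\rho)^2\varepsilon^2)\big)$.

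**Remark.** *These guarantees do not conflict with the hardness of fitting a tree to noisy triplets, because the predictor is a matrix.*

## 5 Conclusion

Hierarchies can be learned online in polynomial time with a near-linear number of mistakes. The reason is that a symmetric count of light ancestors, together with an antisymmetric heavy-path order, decides every triplet with constant margin. The same representation handles corrupted labels, random noise, and moving leaves. We have not determined whether a polynomial-time learner can attain exactly $O(n\log n)$ mistakes, or whether the factor $\log n$ on corrupted labels can be removed while keeping the additive term near-linear.

## Appendix A: Proofs of the Lemmas

### A.1 Proof of Lemma 2.1

Write $r(x)$ with $L$ bits $x_1,\dots,x_L$, most significant first. Take orthonormal vectors $e_w$ indexed by binary strings, and set
$$\alpha_x=\sum_{j=1}^Le_{x_1\cdots x_j},\qquad\beta_y=\sum_{j=1}^L(2y_j-1)\,e_{y_1\cdots y_{j-1}(1-y_j)} .$$
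Both have squared norm $L$. The two strings of length $j$ coincide exactly when $j$ is the first position at which $r(x)$ and $r(y)$ differ. That position contributes $2y_j-1=\operatorname{sgn}(r(y)-r(x))$. If $x=y$, no position contributes. ∎

### A.2 Proof of Lemma 2.2

The eigenvalues $\lambda_i$ of $PU$ are positive, so $\Phi(P)=\sum_i(\lambda_i-\ln\lambda_i-1)\ge0$.

(i) Suppose $X_{ii}>4$. By the matrix determinant lemma, $\Phi$ changes by
$$\tfrac14U_{ii}-\ln\left(1+\tfrac14X_{ii}\right)\le\tfrac12-\ln2<0 .$$
By the Sherman–Morrison formula, the new inverse is
$$X-\frac{Xe_ie_i^\top X}{4+X_{ii}} .\tag{1}$$
Hence no diagonal entry increases, and the $i$th becomes $4X_{ii}/(4+X_{ii})<4$.

(ii) Let $B=X^{1/2}AX^{1/2}$. Since $\|X^{1/2}e_i\|^2=X_{ii}$, the triangle inequality gives
$$\|B\|_F\le\sum_{i,j}|A_{ij}|\sqrt{X_{ii}X_{jj}}\le16 .$$
The eigenvalues of $zB$ therefore lie in $[-\frac12,\frac12]$, and $P-zA=P^{1/2}(I-zB)P^{1/2}$ is positive definite. On this interval $-\ln(1-x)\le x+x^2$. Thus
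$$
\Phi(P-zA)-\Phi(P)=-z\langle A,U\rangle-\ln\det(I-zB)\le-z\langle A,U\rangle+z\operatorname{tr}B+z^2\|B\|_F^2 .
$$
Finally, $\operatorname{tr}B=\langle A,X\rangle$. ∎

### A.3 Proof of Lemma 2.3

A dendrogram on $S$ is determined by its answers. Indeed, every internal node has the form $a\vee b$, and
$$a\vee b=\{a,b\}\cup\{c\in S\setminus\{a,b\}:\ ab|c\text{ fails}\}.$$

Given $S$, compute the prediction that the question learner would make on each question in $S$, without changing its state. Form the displayed sets from these predictions. If they, together with the singletons, form a dendrogram with exactly the predicted answers, output it. Otherwise output any dendrogram.

If all predicted answers match the label, the output equals the label. So on a mistake some predicted answer differs from the label's answer. Give one such question, with the label's answer, to the question learner. ∎

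## Appendix B: Proofs of the Theorems and Corollary

### B.1 Proof of Theorem 3.1

Since $\ell$ is symmetric and $h$ is antisymmetric,
$$F(a,b;c)=2\Lambda+h(a,c)+h(b,c),\qquad\text{where }\Lambda=2\ell(a,b)-\ell(a,c)-\ell(b,c).$$

(i) Let $v$ be the smallest node containing $a,b,c$. Let $\lambda$ be the number of light nodes that contain $v$, including $v$ itself if it is light. Two items in different children of $v$ have $\ell=\lambda$. Two items in the same child $w$ have $\ell\ge\lambda$, and they have $\ell\ge\lambda+1$ if $w$ is light.

*Case 1: $ab|c$.* Then $a,b$ lie in one child $w$ of $v$, and $c$ lies in another.

- If $w$ is heavy, then $\Lambda\ge0$ and $h(a,c)=h(b,c)=1$. Hence $F\ge2$.
- If $w$ is light, then $\Lambda\ge2$. Hence $F\ge4-2=2$.

*Case 2: $ac|b$.* Then $a,c$ lie in one child $w$, and $b$ lies in another. Here $\Lambda=\lambda-\ell(a,c)$.

- If $w$ is heavy, then $\Lambda\le0$ and $h(b,c)=-1$. Hence $F\le0$.
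- If $w$ is light, then $\Lambda\le-1$. Hence $F\le-2+2=0$.

The case $bc|a$ is symmetric.

*Case 3: the items lie in three different children.* Then $\Lambda=0$. At most one of $a,b$ lies in the heavy child, so $F=h(a,c)+h(b,c)\le1$.

(ii) A light node has at most half as many leaves as its parent. Each item therefore belongs to at most $L$ light nodes. It follows that $0\le\ell\le L$, so $|\Lambda|\le2L$ and $|F|\le4L+2$.

(iii) Let $\chi_x$ be the indicator vector of the light nodes containing $x$. Then $\ell(x,y)=\langle\chi_x,\chi_y\rangle$ and $\|\chi_x\|^2\le L$.

Rank the leaves by two depth-first traversals, $r_1$ and $r_2$. At every node both visit the heavy child first, and they visit the light children in opposite orders. If one of $x,y$ lies in the heavy child of $x\vee y$, it precedes the other in both rankings. Otherwise the two rankings disagree on the pair. Hence
$$h(x,y)=\tfrac12\sum_{i=1}^2\operatorname{sgn}(r_i(y)-r_i(x)).$$
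Let $\alpha^i,\beta^i$ be the vectors of Lemma 2.1 for $r_i$, and set
$$
\varphi_x=\left(\sqrt2\,\chi_x,\ \tfrac{1}{\sqrt2}\alpha^1_x,\ \tfrac{1}{\sqrt2}\alpha^2_x\right),\qquad
\psi_y=\left(\sqrt2\,\chi_y,\ \tfrac{1}{\sqrt2}\beta^1_y,\ \tfrac{1}{\sqrt2}\beta^2_y\right).
$$
Their inner product is $2\ell(x,y)+h(x,y)$, and their squared norms are at most $2L+L$. ∎

### B.2 Proof of Theorem 3.2

Let $G$ be the Gram matrix of the vectors of Theorem 3.1, with $\varphi_x$ at index $x$ and $\psi_x$ at index $x'$. Put
$$U=I+\frac{G}{3L}.$$
Then $U\succeq I$ and $U_{ii}\le2$. So the potential of Lemma 2.2, with $N=2n$, satisfies
$$\Phi(I)=\operatorname{tr}U-\ln\det U-2n\le2n.\tag{2}$$
Also $U_{xy'}=W(x,y)/(3L)$ for $x\ne y$, which gives $\sigma_U(q)=2F(q)-3$. By Theorem 3.1,
$$y_u(q)\,\sigma_U(q)\ge1,\qquad|\sigma_U(q)|\le8L+7.\tag{3}$$

(i) The state changes only on mistakes, so consider a mistake. By Lemma 2.2(i), the five caps do not increase $\Phi$, and afterwards all five diagonal entries of $X$ are at most $4$. Lemma 2.2(ii) therefore applies with $A=A_q$ and $z=\eta y$.

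Put $\kappa=\eta/(12L)=1/(36864L^2)$, and note that $256\eta^2=\kappa$. On a mistake $y\sigma_X(q)\le0$. The change in $\Phi$ over the round is thus at most
$$-\frac{\eta y}{6L}\big(\sigma_U(q)-\sigma_X(q)\big)+\kappa\ \le\ \kappa\big(1-2y\sigma_U(q)\big).$$
By (3), this is at most $-\kappa$ if $y=y_u(q)$, and at most $(16L+15)\kappa$ otherwise. Summing, and using (2) and $\Phi\ge0$, gives
$$0\le2n-\kappa M+(16L+16)\kappa k .$$
Since $2/\kappa=C_0L^2$ and $16L+16\le24L$, the bound follows.

(ii) Store $P^{-1}$. By (1), the effect of the five caps on the relevant $5\times5$ principal submatrix depends only on that submatrix. A prediction therefore takes $O(1)$ operations. An update changes $P$ only within the same five rows and columns, so the Woodbury formula updates $P^{-1}$ in $O(n^2)$ operations. The entries of $P$ are integer multiples of $\eta$ of magnitude $O(M+1)$. Cramer's rule gives the bound on bit length.

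(iii) Apply Lemma 2.3. A generated question can disagree with $u$ only if the tuple label from which it was read does. ∎

### B.3 Proof of Theorem 3.3

In a caterpillar, $ob|c$ holds if $f(b)<f(c)$, and $oc|b$ holds otherwise. Triples containing $o$ are therefore comparisons in a linear order on the other $m=n-1$ items.

(i) The adversary builds this order by insertion. The $j$th item has $j$ possible positions. Binary search for its position lasts at least $\lfloor\log_2j\rfloor$ rounds, and in each of them both answers are consistent with the past. The adversary chooses an answer that differs from the prediction.

Each relocation then removes one item and reinserts it among $n-1$ positions, which forces $\lfloor\log_2(n-1)\rfloor$ more mistakes. Finally the adversary contradicts $k$ further predictions, using at most $k$ corruptions. Against a randomized learner, it chooses between the two answers by a fair coin.

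(ii) List the other items as $x_1,\dots,x_m$ in increasing order of $f$. Then $D(o,x_{j+1})\ge D(o,x_j)+1$ for each $j<m$, so $D(o,x_m)-D(o,x_1)\ge n-2$.

(iii) Let $H_{ij}=1/(j-i)$ for $i\ne j$, and $H_{ii}=0$. Hilbert's inequality states that $H$ has operator norm at most $\pi$. The number $2F(o,x_i;x_j)-3$ has the sign of $j-i$ and absolute value at least $1$. Since the entries of $H$ sum to zero,
$$
2\sum_{i\ne j}H_{ij}F(o,x_i;x_j)\ \ge\ \sum_{i\ne j}\frac1{|i-j|}\ =\ 2m\Big(\sum_{j=1}^m\frac1j-1\Big)\ \ge\ 2m(\ln n-1).
$$
Each of the four terms of $F(o,x_i;x_j)$ has the form $\pm\langle v_i,w_j\rangle$, where the vectors have squared norm at most $\gamma$. In three of the terms, one of the two families is constant. Applying the operator norm bound to each coordinate, and then Cauchy–Schwarz, gives
$$\Big|\sum_{i,j}H_{ij}\langle v_i,w_j\rangle\Big|\le\pi m\gamma .$$
Hence $8\pi m\gamma\ge2m(\ln n-1)$. ∎

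### B.4 Proof of Theorem 4.1

By Lemma 2.3 it suffices to treat questions. Put $L'=\lceil\log_2(4n)\rceil$ and $\Delta=8C_0L'^2$.

*The learner.* It works in epochs. Each epoch starts a fresh copy of Algorithm 1 on $4n$ *names* and gives one name to each item. Questions are translated into the current names. Once a name has appeared in $\Delta$ mistakes, it is retired and its item receives an unused name. The epoch ends after $n\Delta$ mistakes. Each mistake involves three names, so at most $3n$ names are retired, and $4n$ names suffice.

*One ultrametric for a whole epoch.* Fix an epoch with $s_e$ relocations and $k_e$ corrupted labels. For the analysis, each item starts with one *version*, and each relocation creates a new version of the moved item. We construct an ultrametric $w$ on all versions whose restriction to the current versions is always the current target.

Initially $w$ is the target. Suppose a relocation of $a$ produces the target $u'$. Let $v\ne a$ minimize $u'(a,v)$, and let $\bar v$ be the current version of $v$. For the new version $\bar a$ and every existing version $z$, define
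$$w(\bar a,z)=\max\{u'(a,v),\,w(\bar v,z)\}.$$
For existing versions $z,z'$, the ultrametric inequality on $\bar v,z,z'$ gives both
$$w(\bar a,z)\le\max\{w(\bar a,z'),w(z',z)\}\quad\text{and}\quad w(z,z')\le\max\{w(\bar a,z),w(\bar a,z')\}.$$
So the extension is an ultrametric.

For $x\ne a$, the choice of $v$ gives $u'(a,v)\le u'(a,x)$, and hence $u'(v,x)\le u'(a,x)$. With the ultrametric inequality, this yields $u'(a,x)=\max\{u'(a,v),u'(v,x)\}$. Thus $w$ agrees with $u'$ on the current versions.

*Counting mistakes.* Map each name to the version of its item that was current when the name was issued. Map unused names arbitrarily. Pull $w$ back along this map and add $1$ to all distances between distinct names. The result is an ultrametric $\hat u$ on the names.

Call a name *stale* once its item has been relocated while holding it. At most $s_e$ names become stale, and each appears in at most $\Delta$ mistakes. A label can disagree with $\hat u$ only if it is corrupted or its question involves a stale name. For a completed epoch, Theorem 3.2 therefore gives
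$$n\Delta\le4C_0nL'^2+24L'(k_e+\Delta s_e)=\tfrac12n\Delta+24L'(k_e+\Delta s_e).$$
So that epoch has at most $48L'(k_e+\Delta s_e)$ mistakes. Adding the one unfinished epoch, the total is at most
$$n\Delta+48L'(k+\Delta s)=O(n\log^2n+k\log n+s\log^3n).$$
∎

### B.5 Proof of Theorem 4.2

If $T<n$, both bounds are trivial. Otherwise put $\eta=\frac1{64}\sqrt{n/T}$, $\theta=1-2\rho$ and $\theta_t=1-2\rho_t\ge\theta$.

*The learner.* In every round, perform steps 1 and 2 of Algorithm 1. Write $\sigma_t=\sigma_X(q_t)$. After seeing $y_t$, set
$$g_t=\frac{y_t-\theta\hat y_t}{1+|\sigma_t|},\qquad P\leftarrow\widetilde P-z_tA_{q_t},$$
where $z_t$ is $\eta g_t$ rounded toward zero to a multiple of $1/(18T)$. The rounding keeps all bit lengths polynomial. Also $|z_t|\le2\eta\le1/32$, so Lemma 2.2 applies.

*The potential.* Take $U$ as in B.2, and put $\sigma_t^*=\sigma_U(q_t)$. After capping, $|\langle A_{q_t},X\rangle|\le16$. Moreover $|\langle A_{q_t},U\rangle|\le(4L+2)/(3L)<2$. Rounding therefore alters the linear term of Lemma 2.2(ii) by at most $1/T$. Summing over the rounds and using (2),
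$$\frac{\eta}{6L}\sum_{t=1}^Tg_t(\sigma_t^*-\sigma_t)\le2n+1+1024\eta^2T\le3n .$$
Thus, for every realization of the noise,
$$\sum_{t=1}^Tg_t(\sigma_t^*-\sigma_t)\le1152L\sqrt{nT}.\tag{4}$$

*One round.* Let $y_t^*=y_u(q_t)$. Write $\mathbb E_t$ and $\Pr_t$ for expectation and probability conditional on the past, $q_t$ and $\rho_t$. Then $\mathbb E_ty_t=\theta_ty_t^*$. We also have $\sigma_t=\hat y_t|\sigma_t|$ and, by (3), $\sigma_t^*=y_t^*|\sigma_t^*|$ with $|\sigma_t^*|\ge1$.

If $\hat y_t=y_t^*$, then
$$\mathbb E_t[g_t(\sigma_t^*-\sigma_t)]=(\theta_t-\theta)\frac{|\sigma_t^*|-|\sigma_t|}{1+|\sigma_t|}\ge\theta-\theta_t .$$
If $\hat y_t\ne y_t^*$, then
$$\mathbb E_t[g_t(\sigma_t^*-\sigma_t)]=(\theta_t+\theta)\frac{|\sigma_t^*|+|\sigma_t|}{1+|\sigma_t|}\ge\theta+\theta_t .$$
In both cases the lower bound equals
$$\theta-\theta_t\hat y_ty_t^*=2\big(\Pr\nolimits_t[\hat y_t\ne y_t]-\rho\big).$$
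Taking expectations in (4) proves (i). If $\rho_t=\rho$, the same quantity equals $2\theta\cdot\mathbf 1[\hat y_t\ne y_t^*]$, which proves (ii). ∎

### B.6 Proof of Corollary 4.3

Run the appropriate online learner on the sample. Return the prediction rule that it held at the start of a uniformly random round. The rule of round $t$ is independent of the $t$th example, so the expected error of the output is the expected number of mistakes divided by $T$.

For (i), apply Theorem 3.2 with a best hierarchy, which disagrees with $T\cdot\mathrm{OPT}$ labels in expectation. For (ii), apply Theorem 4.2(i). For (iii), apply the same argument to the noiseless answers, using Theorem 4.2(ii). ∎
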